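# Two Comparisons: A short proof of corrected selection consistency for the kernel group lasso under sample selection bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Lioui and Scaillet (2025) state that their adaptive kernel group lasso (KG-lasso) recovers the signs of a sparse regression after a Heckman correction. As printed, the theorem is false: we give a design that meets its five conditions and in which sign recovery fails at every penalty level. We prove its conclusion under corrected hypotheses. These are eigenvalue bounds, an irrepresentable condition on the active groups taken jointly, a penalty that dominates the noise and the first-step error but not the signal, and no zero coordinate inside an active group. The number of groups may exceed the sample size, and the number of active groups may diverge. After one change of variables, the proof compares the objective at a minimiser with its value at two other points. It needs no Karush-Kuhn-Tucker system and no auxiliary lasso problem. With a fixed active set and asymptotically linear first steps, the same argument corrects the accompanying normality theorem.

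**Keywords:** group lasso, sample selection, sign consistency.
**JEL Classification:** C13, C24, C52, C55.

# 1 Introduction

Carbon emissions are observed only for the firms that choose to report them, so a regression on reporting firms is exposed to the bias described by Heckman (1979). Chen, Lioui and Scaillet (2025), henceforth CLS, subtract an estimate of this bias and then select firm characteristics by a group lasso on kernel features. Their main guarantee, Theorem 2, is that the signs of the estimate agree with those of the true coefficient with probability tending to one. Their Theorem 3 adds an oracle normal limit.

Neither statement holds under its printed hypotheses, so what we prove are corrected versions. We give i) a short proof of sign consistency under Conditions R1–R3 below, for active groups without zero coordinates; ii) a normal limit for a fixed active set and asymptotically linear first steps; iii) counterexamples to the printed statements, together with a fixed-dimensional converse showing that the main changes are forced. Like the proofs in CLS, ours take the first-step estimates as inputs. We use none of the results of CLS.

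Sign consistency is usually proved by constructing a solution of the Karush-Kuhn-Tucker (KKT) conditions (Zhao and Yu (2006), Wainwright (2009)). One characterises the minimisers by subgradients, solves a lasso restricted to the true support, extends its subgradient to the other coordinates, and shows that strict feasibility forces every minimiser to have that support. Compact recent versions appear in Craig et al. (2025, Lemma B.5.11) and Mesforush and Parhi (2026). For groups, the closest results are those of Bach (2008) and Basu et al. (2015). The former treats a fixed number of groups, and our irrepresentable condition is his, written for kernel norms. The latter allow many groups and impose that condition uniformly over directions. For the noiseless lasso, van de Geer and Bühlmann (2009, Lemma 6.2) work with the KKT equations of an arbitrary minimiser.

Our contribution is the argument. The four steps above are replaced by one identity and two evaluations of it, which apply to every minimiser at once. The change of variables is the partialling-out of Frisch and Waugh (1933). Improving a competitor by projecting it on the true columns is an idea of Tropp (2004) for noiseless basis pursuit, and Tropp (2006) compares objective values around a restricted minimiser. The observation we add is that the projected minimiser is automatically close to the oracle least squares estimate, however singular the full design. The irrepresentable condition is then needed only at the true coefficient. The probability bounds are the usual ones.

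Section 2 sets out the model and the two comparisons. Section 3 states the theorems. Section 4 explains why the printed hypotheses must change, and Section 5 concludes. The remaining proofs are in the Appendix.

# 2 A kernel regression with sample selection

## 2.1 Model and estimator

For firms $i=1,\dots,N$, let

$$Y_i=\mathbf k_i b_0+\epsilon_i,\qquad D_i=\mathbf 1(Z_i\beta_0+\mathsf v_i>0).$$

The outcome $Y_i$ is observed for the $n$ firms with $D_i=1$. The row $\mathbf k_i$ has $J$ blocks of length $L$, with entries $k(X_{ij},P_{j,\ell})$. Here $k$ is a kernel, and the portfolio values $P_{j,\ell}$ depend at most on the covariates. The pairs $(\epsilon_i,\mathsf v_i)$ are i.i.d. centred normal and independent of the covariates, with variances $\sigma^2$ and $1$ and covariance $\theta_0$.

Let $m=\phi/\Phi$ be the inverse Mills ratio, and put $h_i=m(Z_i\beta_0)$ and $\hat h_i=m(Z_i\hat\beta)$. For any first-step estimates $(\hat\theta,\hat\beta)$, stacking the disclosing firms gives

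$$y:=Y-\hat\theta\hat h=\mathbf k b_0+e,\qquad e=\xi+r,\qquad \xi=\epsilon-\theta_0h,\qquad r=\theta_0h-\hat\theta\hat h .$$

We measure the first-step error by $\delta=\|r\|/\sqrt n$. The adaptive KG-lasso $\hat b$ is any minimiser of

$$Q(b)=\tfrac12\|y-\mathbf k b\|^2+\lambda\sum_{j=1}^J w_j\|b_j\|_{\mathsf K_j},\qquad \|x\|_{\mathsf K}=(x^\top\mathsf Kx)^{1/2},$$

where $\lambda>0$, $w_j>0$, and each $\mathsf K_j$ is positive definite. This is criterion (14) of CLS applied to the corrected response. They choose $w_j=(1+|\hat\beta_j|)^\gamma$. We allow $\lambda$ and the weights to depend on the data in any way.

Let $\mathsf A=\{j:b_{0j}\ne0\}$ have $J_1$ elements, and let $\mathsf I$ be its complement. Both are taken to be nonempty. Write $\mathbf k(j)$ for the columns of group $j$, and split the design as $(\mathbf k_{\mathsf A},\mathbf k_{\mathsf I})$. Split the weighted sum of norms likewise as $p_{\mathsf A}(b_{\mathsf A})+p_{\mathsf I}(b_{\mathsf I})$. At a point $a$ with no zero block, the norm $p_{\mathsf A}$ has gradient $s(a)$, with blocks

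$$s_j(a)=w_j\mathsf K_ja_j/\|a_j\|_{\mathsf K_j}.$$

Finally, let $\bar w=\max_{j\in\mathsf A}w_j$ and $\underline w=\min_{j\in\mathsf I}w_j$, and let $b_*$ be the smallest absolute value of a nonzero coordinate of $b_0$.

## 2.2 Partialling out and two comparisons

Suppose that $\mathbf k_{\mathsf A}$ has full column rank. Let $\Pi$ and $M$ be the orthogonal projections on its column space and on the complement of that space. Regress the response and the inactive columns on the active ones:

$$\tilde b=(\mathbf k_{\mathsf A}^\top\mathbf k_{\mathsf A})^{-1}\mathbf k_{\mathsf A}^\top y,\qquad T=(T_j)_{j\in\mathsf I}=(\mathbf k_{\mathsf A}^\top\mathbf k_{\mathsf A})^{-1}\mathbf k_{\mathsf A}^\top\mathbf k_{\mathsf I}.$$

Use the coordinates $a=b_{\mathsf A}+Tb_{\mathsf I}$ and $c=b_{\mathsf I}$. The residual is then $\mathbf k_{\mathsf A}(\tilde b-a)+M(e-\mathbf k_{\mathsf I}c)$, a sum of orthogonal vectors. Hence

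$$Q(a,c)=\tfrac12\|\mathbf k_{\mathsf A}(a-\tilde b)\|^2+\tfrac12\|M(e-\mathbf k_{\mathsf I}c)\|^2+\lambda p_{\mathsf A}(a-Tc)+\lambda p_{\mathsf I}(c).\tag{1}$$

**Proposition 1 (Two comparisons).** *Suppose that $\lambda_{\min}(\mathbf k_{\mathsf A}^\top\mathbf k_{\mathsf A}/n)\ge d>0$ and that $\lambda_{\max}(\mathsf K_j)\le G$ for $j\in\mathsf A$. Every minimiser $(\hat a,\hat c)$ of (1) satisfies*

$$\|\hat a-\tilde b\|\le\frac{2\lambda\bar w\sqrt{GJ_1}}{nd}.\tag{2}$$

*If $\hat a$ has no zero block, put $z_j=T_j^\top s(\hat a)+\lambda^{-1}\mathbf k(j)^\top Me$. If $\|z_j\|_{\mathsf K_j^{-1}}<w_j$ for all $j\in\mathsf I$, then $\hat c=0$.*

*Proof.* Compare first with $(\tilde b,\hat c)$. The second and fourth terms of (1) cancel, so the triangle and Cauchy-Schwarz inequalities give

$$\tfrac12nd\,\|\hat a-\tilde b\|^2\le\lambda p_{\mathsf A}(\tilde b-\hat a)\le\lambda\bar w\sqrt{GJ_1}\,\|\hat a-\tilde b\|.$$

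This is (2). Compare next with $(\hat a,0)$. The first term of (1) cancels. The second and third are convex in $c$, so they lie above their tangents at $c=0$. Therefore

$$0\ge Q(\hat a,\hat c)-Q(\hat a,0)\ge\lambda\sum_{j\in\mathsf I}\big(w_j\|\hat c_j\|_{\mathsf K_j}-z_j^\top\hat c_j\big)\ge\lambda\sum_{j\in\mathsf I}\big(w_j-\|z_j\|_{\mathsf K_j^{-1}}\big)\|\hat c_j\|_{\mathsf K_j},$$

which forces $\hat c=0$. $\square$

This is all the optimisation that the theorems require.

# 3 Selection and inference after bias correction

## 3.1 Consistency of the selected signs

**Regularity conditions** Limits are taken as $N\to\infty$. The dimensions $J,J_1,L$, the coefficient $b_0$, and the positive bounds $d,\Lambda,g,G$ below may all vary with the sample size. Conditions R1 and R2 need only hold with probability tending to one.

**Condition R1 (Eigenvalues).** *We have $\lambda_{\min}(\mathbf k_{\mathsf A}^\top\mathbf k_{\mathsf A}/n)\ge d$, and $\lambda_{\max}(\mathbf k(j)^\top\mathbf k(j)/n)\le\Lambda$ for $j\in\mathsf I$. The eigenvalues of every $\mathsf K_j$ lie in $[g,G]$.*

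**Condition R2 (Joint irrepresentability).** *For a constant $\eta<1$ and all $j\in\mathsf I$, we have $\|T_j^\top s(b_{0\mathsf A})\|_{\mathsf K_j^{-1}}\le\eta w_j$.*

**Condition R3 (Penalty and signal).** *We have $\nu=o_p(\lambda\underline w)$ and $\kappa\Delta=o_p(b_*)$, where*

$$\nu=\sqrt{\frac\Lambda g}\Big(\sigma\sqrt{nL\log(2JL)}+n\delta\Big),\qquad \kappa=1+\frac{\bar wG}{\underline w\,g}\sqrt{\frac\Lambda d},$$

$$\Delta=\frac{\lambda\bar w\sqrt{GJ_1}}{nd}+\frac{\sigma\sqrt{J_1L/n}+\delta}{\sqrt d}.$$

Condition R1 corresponds to Conditions 1 and 5 of CLS. Its lower bound is placed on the joint active Gram matrix, which their proof inverts. For the Gaussian kernel, $\Lambda=L$ always works. Condition R2 replaces their Condition 4. When $L=1$ and $\mathsf K_j=1$, its left side is exactly the quantity that their proof needs to bound. Their Conditions 2 and 3 are not needed.

Condition R3 is written so as to allow degenerating constants. If $L,d,\Lambda,g,G$ and the weights stay bounded away from zero and infinity, it reduces to

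$$\sqrt{n\log J}+n\delta\ \ll\ \lambda\ \ll\ nb_*/\sqrt{J_1}.\tag{3}$$

For example, take $J_1=O(\log n)$ as in CLS, with $b_*$ bounded away from zero. Then (3) can be met whenever $\log J=o(n/\log n)$ and $\delta=o_p(1/\sqrt{\log n})$. Since $|m'|<1$ (see the Appendix),

$$\delta\le|\hat\theta-\theta_0|\,\|h\|/\sqrt n+|\hat\theta|\,\|Z(\hat\beta-\beta_0)\|/\sqrt n ,$$

so slow first-step rates suffice in this regime.

**Theorem 1 (Selection consistency).** *Under Conditions R1–R3, with probability tending to one, the minimiser $\hat b$ is unique, its nonzero blocks are exactly those in $\mathsf A$, and it has the correct sign at every nonzero coordinate of $b_0$. Moreover $\|\hat b-b_0\|=O_p(\Delta)$. In particular, if no active block of $b_0$ has a zero coordinate, then*

$$\mathsf P\big[\operatorname{sgn}(\hat b)=\operatorname{sgn}(b_0)\big]\to1 .$$

## 3.2 Limiting distribution

Let $S$ be the support of $\beta_0$. Put $\Theta=(\theta,\beta_S)$ and $\Gamma_i(\Theta)=\theta\,m(Z_{iS}\beta_S)$, and write the gradient $\nabla\Gamma_i$ as a row.

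**Condition R4 (Fixed active model and linear first steps).** *The kernel is bounded. The objects $\mathsf A$, $L$, $S$, $b_{0\mathsf A}$, $\Theta_0$ and $(\mathsf K_j)_{j\in\mathsf A}$ are fixed. With probability tending to one $\hat\beta$ vanishes outside $S$, and*

$$\sqrt N(\hat\Theta-\Theta_0)=N^{-1/2}\sum_{i=1}^N\psi_i+o_p(1).$$

*The vectors $(\mathbf k_{i\mathsf A},Z_{iS},\epsilon_i,\mathsf v_i,\psi_i)$ are i.i.d. with a fixed law, $\mathsf E\|Z_{iS}\|<\infty$, and $\psi_i$ is centred and square integrable. The matrix $\mathcal C=\mathsf E[\mathbf k_{i\mathsf A}^\top\mathbf k_{i\mathsf A}\mid D_i=1]$ is positive definite.*

The expansion is the input that CLS take from their equations (18) and (23). The total number of groups $J$ is unrestricted. With $\pi=\mathsf P[D_i=1]$, define

$$B=\mathsf E\big[D_i\mathbf k_{i\mathsf A}^\top\nabla\Gamma_i(\Theta_0)\big],\qquad V=\pi^{-1}\,\mathcal C^{-1}\operatorname{Var}\big(D_i\mathbf k_{i\mathsf A}^\top\xi_i-B\psi_i\big)\,\mathcal C^{-1}.$$

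This is a two-step covariance of the kind found in Heckman (1979) and Greene (1981).

**Theorem 2 (Asymptotic normality).** *Assume Condition R4.*

*(a) If $\lambda\bar w=o_p(\sqrt n)$, then $\sqrt n\,(\hat b_{\mathsf A}+T\hat b_{\mathsf I}-b_{0\mathsf A})\xrightarrow{d}\mathcal N(0,V)$.*

*(b) If in addition Conditions R1–R3 hold, then $\mathsf P[\hat b_{\mathsf I}=0]\to1$ and $\sqrt n\,(\hat b_{\mathsf A}-b_{0\mathsf A})\xrightarrow{d}\mathcal N(0,V)$.*

*(c) Under Conditions R1–R3, without the restriction on $\lambda\bar w$, the least squares regression of $y$ on the selected groups has both properties in (b).*

Part (a) identifies what is true under the tuning of CLS: the oracle limit belongs to $\hat b_{\mathsf A}+T\hat b_{\mathsf I}$. When the other constants are bounded away from zero and infinity, part (b) requires $\underline w/\bar w\to\infty$, as with the weights of Zou (2006). For bounded weights, part (c) is the one to use.

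# 4 Why the printed conditions must change

## 4.1 A counterexample at every penalty level

Take $L=1$, $\mathsf K_j=1$ and $J_1=2$, so that Conditions 2 and 5 of CLS hold. Put $\Sigma_{jl}=\mathbf k(j)^\top\mathbf k(l)/n$. Their Conditions 1, 3 and 4 ask for numbers $d_n,\rho_n$ such that, for $l\in\mathsf A$ and $j\in\mathsf I$, the entry $\Sigma_{ll}$ is bounded above and is at least $d_n$, and

$$c_n:=\frac{\max_{j\in\mathsf I}|\mathbf k(j)^\top Y|}{\frac12\sum_{l\in\mathsf A}|\mathbf k(l)^\top Y|}<1,\qquad \frac{\Sigma_{jl}}n\le\rho_n\le\frac{d_n\eta}{\sqrt2\,c_n},\qquad \sum_{l\in\mathsf A}w_l\frac{|\Sigma_{jl}|}{\Sigma_{ll}}\le\frac{c_n\rho_n}{d_n}\le\eta .\tag{4}$$

**Proposition 2 (Failure of the printed theorem).** *For each $\eta\in(0,1)$ and any sequence $J\ge3$, including $J>N$, there is a model with a Gaussian kernel, $\theta_0\neq0$ and $\beta_{01}=\beta_{02}=\beta_{03}=0$ that has the following property. Use the weights of CLS, with any consistent estimates of these three coefficients. Then, with probability tending to one, Conditions 1–5 of CLS hold, and for no $\lambda>0$ does a minimiser have the signs of $b_0$.*

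The inequalities (4) treat the active groups one at a time, and so miss correlation among them. The proof in CLS equates the joint irrepresentable quantity with the sum in (4). In our example the former is at least $2$, while the latter is arbitrarily small.

## 4.2 Necessary conditions in fixed dimension

The next result shows that the difficulty also arises in designs of full rank. Parts (ii) and (iii) are versions for the selection model of facts due to Zou (2006), Zhao and Yu (2006) and Bach (2008). Part (i) is the familiar absence of sparsity within groups, discussed by Basu et al. (2015).

**Proposition 3 (Converse).** *Condition on the covariates and disclosure decisions, and treat $\mathbf k$, $\lambda$ and the weights as deterministic sequences with $n\to\infty$. Let $J,L,b_0$ and the $\mathsf K_j$ be fixed, and let the weights be bounded away from zero and infinity. Suppose that $\mathbf k^\top\mathbf k/n$ has a positive definite limit, that $|\theta_0|<\sigma$, and that $r=0$. If $\mathsf P[\operatorname{sgn}(\hat b)=\operatorname{sgn}(b_0)]\to1$, then:*

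*(i) no active block of $b_0$ has a zero coordinate;*

*(ii) $\lambda/\sqrt n\to\infty$;*

*(iii) if $\lambda/n\to0$, then $\limsup\|T_j^\top s(b_{0\mathsf A})\|_{\mathsf K_j^{-1}}/w_j\le1$ for each $j\in\mathsf I$.*

In this setting, then, the restriction on zero coordinates and the lower bound in (3) are necessary. For $\lambda=o(n)$, so is Condition R2, apart from the boundary case $\eta=1$. Part (ii) excludes the tuning $\lambda\sqrt{J_1/n}\to0$ that CLS prescribe.

Their Theorem 3 fails under the same tuning, even when $\Theta_0$ is known. In that case

$$V=\mathcal C^{-1}\,\mathsf E[\sigma_i^2\,\mathbf k_{i\mathsf A}^\top\mathbf k_{i\mathsf A}\mid D_i=1]\,\mathcal C^{-1},\qquad \sigma_i^2=\sigma^2+\theta_0^2\,m'(Z_i\beta_0).$$

For $\theta_0\ne0$ we have $0<\sigma_i^2<\sigma^2$, whereas their formula gives $\sigma^2\mathcal C^{-1}$. Moreover, the proof of Theorem 2(a) never uses that the blocks in $\mathsf A$ are nonzero. For fixed $J$, a full-rank design and bounded weights, we may therefore apply it with $\mathsf A$ replaced by all the groups. The whole vector $\sqrt n(\hat b-b_0)$ then has a nonsingular normal limit, irrelevant coordinates included. This contradicts the oracle property.

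# 5 Concluding remarks

Once the active groups are partialled out, the loss separates into two terms. One comparison locates the projected estimate, and a second removes the inactive groups. Sample selection enters only through a Gaussian bound on the corrected errors and through the first-step error $\delta$. Whether a particular first-step procedure meets Condition R3 or R4 is a separate question, which we have not addressed.

# Appendix: Proofs

*Proof of Theorem 1.* We first bound the noise. Given $t+\mathsf v_i>0$, the variable $t+\mathsf v_i$ has mean $t+m(t)>0$ and variance $1-m(t)(t+m(t))>0$. Since $m'=-m\,(t+m)$, we get $-1<m'<0$. In particular $\log\Phi$ is concave.

Condition on the $\sigma$-field $\mathcal F$ of all covariates and disclosure decisions. The design is then fixed, and the $\xi_i$ of the disclosing firms are independent. With $t=Z_i\beta_0$, completing the square and using concavity gives, for all real $x$,

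$$\mathsf E[\exp(x\xi_i)\mid\mathcal F]=\exp\!\big(\sigma^2x^2/2-\theta_0x\,m(t)\big)\frac{\Phi(t+\theta_0x)}{\Phi(t)}\le\exp(\sigma^2x^2/2).$$

Thus $\xi_i$ is conditionally centred, with variance $\sigma^2+\theta_0^2m'(t)\le\sigma^2$. It follows that $\mathsf E[\|\Pi\xi\|^2\mid\mathcal F]\le\sigma^2J_1L$. By the Chernoff bound, each column $u$ of $M\mathbf k_{\mathsf I}$ satisfies

$$\mathsf P\big[\,|u^\top\xi|>x\sigma\|u\|\ \big|\ \mathcal F\big]\le2\exp(-x^2/2),\qquad x>0.$$

There are at most $JL$ such columns, and $M\mathbf k(j)$ has operator norm at most $\sqrt{n\Lambda}$. Markov's inequality, a union bound and $\|r\|=\sqrt n\,\delta$ now give

$$\|\Pi e\|=O_p\big(\sigma\sqrt{J_1L}+\sqrt n\,\delta\big),\qquad \max_{j\in\mathsf I}\|\mathbf k(j)^\top Me\|_{\mathsf K_j^{-1}}=O_p(\nu).\tag{5}$$

We now apply Proposition 1. All bounds below hold simultaneously for every minimiser. Since $\mathbf k_{\mathsf A}(\tilde b-b_{0\mathsf A})=\Pi e$, we have $\|\tilde b-b_{0\mathsf A}\|\le\|\Pi e\|/\sqrt{nd}$. By (2), (5) and Condition R3,

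$$\|\hat a-b_{0\mathsf A}\|=O_p(\Delta)=o_p(b_*/\kappa).\tag{6}$$

Hence, with probability tending to one, $\hat a$ has the correct sign at every nonzero coordinate of $b_{0\mathsf A}$. In particular it has no zero block.

For nonzero vectors, $\big\|x/\|x\|-x'/\|x'\|\big\|\le2\|x-x'\|/\|x'\|$. Applying this to $x=\mathsf K_j^{1/2}\hat a_j$ and $x'=\mathsf K_j^{1/2}b_{0j}$ in each active block yields

$$\|s(\hat a)-s(b_{0\mathsf A})\|\le\frac{2\bar wG}{\sqrt g\,b_*}\,\|\hat a-b_{0\mathsf A}\|.$$

Also $\|T_j\|\le\sqrt{\Lambda/d}$ and $\|\cdot\|_{\mathsf K_j^{-1}}\le\|\cdot\|/\sqrt g$. Combining these bounds with (5), (6) and Conditions R2 and R3, we obtain

$$\max_{j\in\mathsf I}\frac{\|z_j\|_{\mathsf K_j^{-1}}}{w_j}\le\eta+\frac{2\kappa\|\hat a-b_{0\mathsf A}\|}{b_*}+\frac{O_p(\nu)}{\lambda\underline w}=\eta+o_p(1).$$

By Proposition 1, with probability tending to one every minimiser has $\hat b_{\mathsf I}=0$, and so $\hat b_{\mathsf A}=\hat a$. The signs and the rate follow from (6). The minimiser is unique because $Q(\cdot,0)$ is strictly convex. $\square$

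*Proof of Theorem 2.* By the law of large numbers, $n/N\to\pi>0$ and $\mathbf k_{\mathsf A}^\top\mathbf k_{\mathsf A}/n\to\mathcal C$. With probability tending to one, $r_i=\Gamma_i(\Theta_0)-\Gamma_i(\hat\Theta)$ for all disclosing firms.

The gradient $\nabla\Gamma_i$ is continuous. Because $|m'|<1$, it is bounded near $\Theta_0$ by a constant times $1+\|Z_{iS}\|$. Let $\omega_i(t)$ be the supremum of $\|\nabla\Gamma_i(\Theta)-\nabla\Gamma_i(\Theta_0)\|$ over $\|\Theta-\Theta_0\|\le t$. Dominated convergence gives $\mathsf E\,\omega_i(t)\to0$ as $t\downarrow0$. By monotonicity of $\omega_i$ and Markov's inequality, $N^{-1}\sum_i\omega_i(\|\hat\Theta-\Theta_0\|)=o_p(1)$. As the kernel is bounded, the mean value theorem and the law of large numbers give

$$N^{-1/2}\mathbf k_{\mathsf A}^\top r=-B\sqrt N(\hat\Theta-\Theta_0)+o_p(1).$$

Therefore, by the central limit theorem,

$$\sqrt n(\tilde b-b_{0\mathsf A})=\pi^{-1/2}\,\mathcal C^{-1}N^{-1/2}\sum_{i=1}^N\big(D_i\mathbf k_{i\mathsf A}^\top\xi_i-B\psi_i\big)+o_p(1)\xrightarrow{d}\mathcal N(0,V).$$

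If $\lambda\bar w=o_p(\sqrt n)$, then (2) with $d=\lambda_{\min}(\mathcal C)/2$ gives $\sqrt n\|\hat a-\tilde b\|=o_p(1)$. This proves (a). Under Conditions R1–R3, Theorem 1 shows that, with probability tending to one, $\hat b=(\hat a,0)$ and the refitted estimate equals $(\tilde b,0)$. This proves (b) and (c). $\square$

*Proof of Proposition 2.* Put $\tau=\eta/50$. Draw independently $k_{i2}$ uniform on $[1/4,1/2]$ and $k_{ij}$ uniform on $[\tau/2,\tau]$ for $j\ge3$. Set $k_{i1}=k_{i2}+k_{i3}$. These are the values of the kernel $\exp(-(x-P)^2/2)$ at $X_{ij}=\sqrt{-2\log k_{ij}}$ and $P_{j,1}=0$, so $\mathsf K_j=1$. Let $Z_i=(X_i,U_i)$, where $U_i$ is an independent standard normal variable, and take

$$D_i=\mathbf 1(U_i+\mathsf v_i>0),\qquad \sigma=1,\qquad\theta_0=\tfrac12,\qquad b_0=(2,-1,0,\dots,0)^\top .$$

With probability tending to one, $w_1,w_2,w_3\in[1,2)$.

We check (4). For $l\in\{1,2\}$ and $j\ge3$, we have $1/4\le k_{il}\le1$ and $0<k_{ij}\le\tau\le4\tau k_{il}$. Hence

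$$d_n:=\tfrac1{16}\le\Sigma_{ll}\le1,\qquad 0<\Sigma_{jl}\le\tau,\qquad \Sigma_{jl}/\Sigma_{ll}\le4\tau .$$

Next, $\mathbf k_ib_0=k_{i2}+2k_{i3}\in[1/4,1]$. The pair $(\epsilon_i,D_i)$ is independent of $X_i$, with $\mathsf E[\epsilon_i\mid D_i=1]>0$ and $\mathsf E[|\epsilon_i|\mid D_i=1]\le2\mathsf E|\epsilon_i|<2$. It follows that

$$\mathsf E[k_{il}Y_i\mid D_i=1]>\tfrac1{16},\qquad \mathsf E[|Y_i|\mid D_i=1]<3 .$$

The numerator of $c_n$ is at most $\tau\sum_{i:D_i=1}|Y_i|$, whatever $J$ is. The law of large numbers thus gives $0<c_n\le48\tau<1$ with probability tending to one. Choose $\rho_n=d_n\eta/(\sqrt2c_n)$. Then $\rho_n>\tau\ge\Sigma_{jl}$, and the sum in (4) is at most $16\tau<\eta/\sqrt2=c_n\rho_n/d_n$. So (4) holds, even with the factor $1/n$ removed.

Now let $b$ have the signs of $b_0$. For small $t>0$, adding $t(-1,1,1,0,\dots,0)^\top$ to $b$ leaves $\mathbf kb$ unchanged. It changes the penalty by $\lambda t(w_3-w_1-w_2)<0$. Thus $b$ is not a minimiser, for any $\lambda>0$ and any response. $\square$

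*Proof of Proposition 3.* Write $\epsilon_i=\theta_0\mathsf v_i+\zeta_i$. Given $\mathcal F$, the vector $\xi$ is the sum of $\zeta$ and an independent vector, and $\zeta$ has i.i.d. $\mathcal N(0,\sigma^2-\theta_0^2)$ entries. On the event of sign recovery, $\hat c=0$ and $\hat a$ has no zero block. Differentiating (1) in $a$, and taking one-sided directional derivatives in $c_j$, gives

$$\tilde b=\hat a+\lambda(\mathbf k_{\mathsf A}^\top\mathbf k_{\mathsf A})^{-1}s(\hat a),\qquad \|z_j\|_{\mathsf K_j^{-1}}\le w_j\quad(j\in\mathsf I).\tag{7}$$

(i) If an active block has a zero coordinate, sign recovery puts $\hat a$ in a fixed hyperplane. By (7), $\tilde b$ then lies in a smooth image of a relatively open part of that hyperplane, which is a null set. Since $\tilde b$ has a density, sign recovery has probability zero.

(ii) Let $u$ be a fixed column of $M\mathbf k_{\mathsf I}$, so that $\|u\|^2/n$ has a positive limit. Since $T_j$ and $s(\cdot)$ are bounded, (7) implies $|u^\top\xi|\le C\lambda$ for a constant $C$. Among intervals of a given length, a centred normal law gives the most mass to the centred one. Hence sign recovery has probability at most $\mathsf P[|u^\top\zeta|\le C\lambda]$. This tends to one only if $\lambda/\sqrt n\to\infty$.

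(iii) By (ii) and (5), $\lambda^{-1}\mathbf k(j)^\top Me=o_p(1)$. If $\lambda/n\to0$, then (2) and (5) give $\hat a\to b_{0\mathsf A}$ in probability. Thus $z_j=T_j^\top s(b_{0\mathsf A})+o_p(1)$, and the claim follows from (7). $\square$
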